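# On the Capacity of the Dirty Paper Channel with Fading Dirt over an Interval of Fading Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real dirty paper channel in which white Gaussian interference, known non-causally at the transmitter, is multiplied by a constant fading value known only at the receiver. When there are $M$ widely separated fading values, capacity is known to be roughly a fraction $1/M$ of the interference-free capacity. We ask what replaces the count $M$ when the values fill an interval.

The answer comes from a sum rule. For every code of power $P$ and every blocklength, a weighted integral over all fading values of the exponentiated information rate is at most $\ln(1+P)$. Costa's rates meet this rule with equality for every pre-coding parameter. For fading in $[a_-,a_+]$ with $0\le a_-<a_+$, and for every $P>0$, we obtain
$$\ln\Big(1+\frac{\ln(1+P)}{\ell+3.2}\Big)\le C\le\ln\Big(1+\frac{\ln(1+P)}{\ell}\Big),\qquad \ell=\ln\frac{a_++\sqrt{1+P}}{a_-+\sqrt{1+P}} .$$
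As $\ell$ grows, the gap tends to zero and the ratio of the bounds tends to one, uniformly in $P$.

## I. Introduction

Costa [1] showed that additive Gaussian interference costs nothing when the transmitter knows it in advance. His code is tuned to the gain with which the interference reaches the receiver. If the transmitter does not know this gain, one code must serve every possible value.

Rini and Shamai [2], [3] quantified the resulting loss in the "strong fading" regime, where $M$ values are spaced by factors of about $\sqrt{1+P}$. There, serving each value for a fraction $1/M$ of the time is optimal up to an additive term. A physical gain, however, is usually known only to lie in some range. Neighbouring values can then share a codeword, so counting values no longer measures the loss. Passing to a strongly fading subset gives an outer bound, but its additive term does not vanish as the range grows.

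We show that a code has a fixed budget, $\ln(1+P)$, to distribute over the fading axis. Supporting rate $R$ costs at least $e^R-1$ per unit of logarithmic range. A layered scheme pays this price up to a bounded end effect. This determines the capacity of a wide interval, including its leading constant, at all signal-to-noise ratios. The converse treats the fading value as a point of $\mathbb R^3$ and uses the quaternionic Monge–Ampère operator.

Sec. II gives the model and Sec. III reviews earlier bounds. Sec. IV presents the sum rule, Sec. V applies it to intervals and to finite sets, and Sec. VI concludes. The longer proofs are in the appendix.

## II. Channel Model

As in [2], the output under the fading value $a$ is
$$Y_a=X+aS+Z\in\mathbb R^N .$$
Here $S$ and $Z$ are standard Gaussian vectors, the message $W$ is uniform on a finite set, and $W,S,Z$ are independent. The input $X=f(W,S)$ satisfies $\mathbb E|X|^2\le NP$.

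The value $a$ lies in a set $\mathcal A$, is fixed during transmission, and is known only to the decoder. The capacity $C$ is the supremum of the rates at which the average error probability can be made to vanish uniformly over $a\in\mathcal A$. Rates are in nats.

For a given encoder and any $a\in\mathbb R$, define
$$R(a)=\frac{I(W;Y_a)}N,\qquad \sigma(a)^2=\frac{\mathbb E|Y_a|^2}{N},\qquad \nu(a)=\frac{e^{h(Y_a|W)/N}}{\sqrt{2\pi e}} .$$
Since Gaussian vectors maximize entropy, and by the triangle inequality,
$$1\le e^{R(a)}\le\sigma(a)/\nu(a),\qquad \sigma(a)\le|a|+\sqrt{1+P}. \tag{1}$$

**Definition 1. Logarithmic range.** The logarithmic range of $\mathcal A=[a_-,a_+]$, where $0\le a_-<a_+$, is
$$\ell=\int_{a_-}^{a_+}\frac{da}{a+\sqrt{1+P}} .$$

## III. Related Results

**Strong fading.** The law $1/M$ was introduced in [2], building on the carbon copying bounds of [4]. We quote the later version.

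**Theorem 1. Outer bound in strong fading [3, Th. IV.3].** *Let $P\ge1$, $a_1=0$, $a_2^2>1+P$, and $a_j^2\ge(1+P)a_{j-1}^2$ for $3\le j\le M$. Then the capacity in bits is at most $\frac1{2M}\log_2(1+P)+\frac12\log_2M+2$.*

**Other outer bounds.** Grover and Sahai [5] and Piantanida and Shamai [6] bound capacity using two fading values. Kao and Sabharwal [7] treat a symmetric interval using three values, and their bound tends to half the interference-free capacity as the interval grows. Neither these bounds nor Th. 1 tend to zero with the range.

**Inner bounds.** Costa's assignment $U=X+\kappa S$ can be used in the compound Gel'fand–Pinsker bound of [8]. At the value $a$ it gives the rate
$$R_\kappa(a)=\Big[\frac12\ln\frac{1+P+a^2}{1+\kappa^2/P+(a-\kappa)^2}\Big]^+ . \tag{2}$$
In [6] this is combined with time-sharing over the values. For fixed $P$ and $\mathcal A=[0,a_+]$, the resulting rate is of order $1/a_+$. Khina and Erez [9] study Tomlinson–Harashima schemes under gain uncertainty.

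## IV. A Sum Rule over the Fading Realizations

The main step is the following inequality.

**Theorem 2. Entropy inequality.** *For every $N$ and every encoder of power at most $P$,*
$$\int_{\mathbb R}\Big(\frac1{\nu(a)}-\frac1{|a|}\Big)^+da\le\ln(1+P). \tag{3}$$

*Proof.* See Apps. A–C. ∎

**Theorem 3. Sum rule.** *For every $N$ and every encoder of power at most $P$,*
$$\int_{\mathbb R}\big(e^{R(a)}-1\big)\frac{da}{\sigma(a)}\le\ln(1+P). \tag{4}$$

*Proof.* Write $\sigma(a)^2=s^2+(a+c)^2$, where $c=\mathbb E[X\cdot S]/N$ and $1\le s^2\le1+P$. For $k>0$, apply Th. 2 to the input $X-(k+c)S$, whose power is $s^2+k^2-1$. This change of input only translates the function $\nu$. With $a_k=\frac{s^2-k^2}{2k}-c$ we get
$$\int_{a_k}^\infty\Big(\frac1{\nu(a)}-\frac1{a+c+k}\Big)da\le\ln(s^2+k^2).$$
Direct integration gives
$$\int_{a_k}^\infty\Big(\frac1{\sigma(a)}-\frac1{a+c+k}\Big)da=\ln\frac{s^2+k^2}{s^2}.$$
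Subtracting, $\int_{a_k}^\infty(1/\nu-1/\sigma)\,da\le\ln s^2$. Let $k\to\infty$ and use (1). ∎

**Remark 1. Costa's rates meet the sum rule.** The assignment behind (2) has $\sigma(a)^2=1+P+a^2$. For $\kappa>0$, the rate $R_\kappa$ is positive to the right of $a_0=\frac{\kappa(1+P)}{2P}-\frac P{2\kappa}$, and $a_0+\sigma(a_0)=\kappa(1+P)/P$. The integral in (4) then equals
$$\ln\frac{a_0+\sigma(a_0)}{a_0+\sigma(a_0)-\kappa}=\ln(1+P).$$
The same value is obtained for $\kappa<0$, and for $\kappa=0$, which treats the state as noise. So the constant in (4) cannot be improved. Changing the pre-coding parameter moves the area along the fading axis without changing its total.

**Remark 2. Relation to Kakeya sets.** Let a compact set $K\subset\mathbb R^{N+1}$ contain a segment $\{(t,x(s)+ts):1\le t\le2\}$ for each $s\in[0,1)^N$. Choose $x$ measurable, extend it periodically, and apply (3) with $X=x(S)/\delta$ and $a=t/\delta$. This gives
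$$\int_1^2|K_{t,\delta}|^{-1/N}dt=O(\ln(1/\delta)),$$
where $K_{t,\delta}$ is the $\delta$-neighbourhood of the slice of $K$ at $t$. Hence Th. 2 implies that Kakeya sets have full Minkowski dimension; see [10], [11] for dimensions three and four. We make no priority claim for this consequence. It indicates why the proof needs tools beyond the usual entropy manipulations.

## V. Channel with an Interval of Fading Realizations

Throughout this section $P>0$ and $0\le a_-<a_+$.

**Theorem 4. Outer bound for an interval.** *For $\mathcal A=[a_-,a_+]$,*
$$C\le R^{\rm OUT}=\ln\Big(1+\frac{\ln(1+P)}\ell\Big).$$

*Proof.* If $R$ is achievable, Fano's inequality gives $R(a)\ge R-o(1)$ uniformly on $\mathcal A$. Then (1) and (4) give $(e^R-1)\ell\le\ln(1+P)$. ∎

For the inner bound, the encoder describes the state by successive refinement [12] and pre-codes each refinement layer with a different coefficient. A larger fading value resolves more layers. The construction is a Gaussian relative of the Perron tree [13].

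**Theorem 5. Inner bound for an interval.** *For $\mathcal A=[a_-,a_+]$, we have $C\ge\ln q$ for every $q>1$ such that*
$$2\ln q+(q^2-1)\int_{a_-}^{a_+}\frac{da}{q\sqrt{1+P+a^2}+a}<\ln(1+P). \tag{5}$$
*In particular,*
$$C\ge R^{\rm IN}=\ln\Big(1+\frac{\ln(1+P)}{\ell+3.2}\Big).$$

*Proof.* See App. D. ∎

**Theorem 6. Approximate capacity for an interval.** *For $\mathcal A=[a_-,a_+]$,*
$$R^{\rm OUT}-R^{\rm IN}\le\ln\Big(1+\frac{3.2}\ell\Big),\qquad \frac{R^{\rm OUT}}{R^{\rm IN}}\le1+\frac{3.2}\ell .$$

*Proof.* For $t\ge1$ and $x\ge0$, the quantity $\ln(1+tx)$ is at most both $\ln t+\ln(1+x)$ and $t\ln(1+x)$. Take $t=1+3.2/\ell$. ∎

Two limits illustrate the result.

- **Fixed power.** As $\ell\to\infty$, $C\sim\ln(1+P)/\ell$. This is the law $\frac1{2M}\ln(1+P)$ with $M=\ell/2$. An interval therefore counts as one fading value per factor $e^2$ in amplitude, about 17.4 dB, whatever the value of $P$.
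- **Range growing with the power.** For $\mathcal A=[0,P^{\alpha/2}]$ with $\alpha>1$, capacity converges to $\ln\frac{\alpha+1}{\alpha-1}$ as $P\to\infty$.

The same bounds describe the worst finite set in a given range, once $M$ is large.

**Lemma 1. Bounds for $M$ fading values.** *Every nonempty subset of $[a_-,a_+]$ has capacity at least $R^{\rm IN}$. For every $M$, some $M$-point subset has capacity at most $R^{\rm OUT}+2\ell\sqrt{1+P}/M$.*

*Proof.* The first claim follows from Th. 5. For the second we use the HWI inequality [14]:
$$h(Y')-h(Y)\le\big(J(Y)\,\mathbb E|Y-Y'|^2\big)^{1/2},$$
where $J$ is Fisher information. We have $J(Y_a)\le N$, with or without conditioning on $W$. Applying the inequality to $Y_a$, and then to $Y_a/a$, gives
$$|R'(a)|\le2\min\{1,\sqrt{1+P}/a\}\quad\text{a.e.}$$
So $R$ is $4\sqrt{1+P}$-Lipschitz in the coordinate $\ln(a+\sqrt{1+P})$. Divide the interval into $M$ equal parts in this coordinate, take their midpoints, and repeat the proof of Th. 4. ∎

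## VI. Conclusion

Every code for the dirty paper channel with slowly fading dirt obeys a sharp sum rule over the fading values. For an interval of nonnegative values, this rule and a layered scheme determine capacity within a factor $1+3.2/\ell$ at every power. The exact capacity of a fixed interval is not determined here, and the outer bound is loose for very short intervals.

## References

[1] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[2] S. Rini and S. Shamai, "On capacity of the dirty paper channel with fading dirt in the strong fading regime," arXiv:1405.2221.

[3] S. Rini and S. Shamai, "On the capacity of the carbon copy onto dirty paper channel," arXiv:1707.02398.

[4] A. Khisti, U. Erez, A. Lapidoth and G. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inf. Theory*, 2007.

[5] P. Grover and A. Sahai, "What is needed to exploit knowledge of primary transmissions?" arXiv:cs/0702071.

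[6] P. Piantanida and S. Shamai, "On the capacity of compound state-dependent channels with states known at the transmitter," arXiv:1004.4917.

[7] D. Kao and A. Sabharwal, "An upper bound on the capacity of vector dirty paper with unknown spin and stretch," arXiv:1305.3934.

[8] P. Mitran, N. Devroye and V. Tarokh, "On compound channels with side information at the transmitter," *IEEE Trans. Inf. Theory*, 2006.

[9] A. Khina and U. Erez, "On robust dirty paper coding," *Proc. ITW*, 2008.

[10] H. Wang and J. Zahl, "Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions," arXiv:2502.17655.

[11] OpenAI, "Every four-dimensional Kakeya set has full Hausdorff dimension," preprint, 2026.

[12] W. Equitz and T. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, 1991.

[13] U. Keich, "On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$," *Bull. London Math. Soc.*, 1999.

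[14] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, 2000.

[15] S. Alesker, "Non-commutative linear algebra and plurisubharmonic functions of quaternionic variables," *Bull. Sci. Math.*, 2003.

[16] S. Alesker and M. Verbitsky, "Plurisubharmonic functions on hypercomplex manifolds and HKT-geometry," *J. Geom. Anal.*, 2006.

[17] E. Bedford and B. A. Taylor, "The Dirichlet problem for a complex Monge–Ampère equation," *Invent. Math.*, 1976.

[18] J.-P. Demailly, "A numerical criterion for very ample line bundles," *J. Differential Geom.*, 1993.

[19] Z. Dvir, "On the size of Kakeya sets in finite fields," *J. Amer. Math. Soc.*, 2009.

[20] B. Arsovski, "The $p$-adic Kakeya conjecture," *J. Amer. Math. Soc.*, 2024.

[21] M. Klimek, *Pluripotential Theory*, Oxford, 1991.

[22] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, 1945.

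[23] R. Zamir, *Lattice Coding for Signals and Networks*, Cambridge, 2014.

[24] I. Csiszár and J. Körner, *Information Theory*, 2nd ed., Cambridge, 2011.

## Appendix

The operator in App. A is Alesker's quaternionic Monge–Ampère operator [15], in the Pfaffian form of [16], for functions that do not depend on one of the four real coordinates of each quaternion. The envelope and comparison arguments adapt those of Bedford and Taylor [17]. Prescribing poles at a controlled cost in mass follows Demailly [18], and restricting to lines follows Dvir [19]. The passage to $\mathbb R^3$ was suggested by analogy with Arsovski's $p$-adic argument [20].

### A. A Monge–Ampère operator

Let $\mathbb T$ be a flat torus of dimension $d\ge2$, and consider real functions $u(x,\zeta)$ on $\mathbb T\times\mathbb C^d$. Introduce two columns of $2d$ operators, $\mathsf p=(2\partial_\zeta,\partial_x)$ and $\mathsf q=(-\partial_x,2\partial_{\bar\zeta})$, and the Hermitian matrix
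$$\mathsf Hu=(\mathsf p\bar{\mathsf p}^T+\mathsf q\bar{\mathsf q}^T)u=\begin{pmatrix}F&G\\-\bar G&\bar F\end{pmatrix},$$
$$F_{jk}=u_{x_jx_k}+4u_{\zeta_j\bar\zeta_k},\qquad G_{jk}=2(u_{\zeta_jx_k}-u_{x_j\zeta_k}).$$
Call a continuous function $u$ *admissible* if $\mathsf Hu\succeq0$ as a distribution. If $u$ is also locally $C^{1,1}$, put $\mathrm{MA}(u)=\sqrt{\det\mathsf Hu}$. We need five properties.

**(P1)** $\mathsf Hu$ is a linear, order-preserving function of the real Hessian of $u$. Indeed, for real linear $l$,
$$\mathsf H(l^2/2)=(\mathsf pl)(\mathsf pl)^*+(\mathsf ql)(\mathsf ql)^*.$$
Also $\operatorname{tr}\mathsf Hu=2\Delta u$, and $\mathsf H|x|^2=\mathsf H(|\zeta|^2/2)=2I$.

**(P2)** Admissibility is local. It is preserved by sums, translations, mollification and locally uniform limits. For smooth convex $\chi$ with $0\le\chi'\le1$,
$$\mathsf H\big(u+\chi(v-u)\big)\succeq(1-\chi')\mathsf Hu+\chi'\mathsf Hv,$$
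with equality where $\chi''=0$. By approximation, maxima of admissible functions are admissible.

**(P3)** If $u$ is admissible and $\omega\in\mathbb R^d$, then $(t,\beta)\mapsto u(x+t\omega,\beta\omega)$ is subharmonic on $\mathbb R\times\mathbb C=\mathbb R^3$. For smooth $u$ its Laplacian is $\omega^TF\omega$.

**(P4)** A continuous function of $\zeta$ alone is admissible exactly when it is plurisubharmonic. If it is also smooth, then $\mathrm{MA}(u)=\det(4u_{\zeta_j\bar\zeta_k})$. If it is moreover radial, then
$$\int_{|\zeta|<r}\mathrm{MA}(u)\,d\zeta=c_d\,(r\,\partial_ru)^d,\qquad c_d=(2\pi)^d/d!.$$

**(P5)** If $u,v$ are admissible and locally $C^{1,1}$, and $u-v$ has compact support, then $\int(\mathrm{MA}(u)-\mathrm{MA}(v))=0$.

To prove (P5), mollify so that $u,v$ are smooth. The antisymmetric matrix $(\mathsf p\mathsf q^T-\mathsf q\mathsf p^T)u$ equals $\mathsf Hu\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Its Pfaffian is therefore $\pm\mathrm{MA}(u)$. The sign is fixed, because the positive definite matrices of the above block form make up a convex set.

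On functions with values in the exterior algebra of $\mathbb C^{2d}$, put $d_0=\mathsf p\wedge$ and $d_1=\mathsf q\wedge$. These operators anticommute and square to zero, and $(d_0d_1u)^d$ is $d!$ times the Pfaffian. Now
$$(d_0d_1u)^d-(d_0d_1v)^d=d_0\Big[d_1(u-v)\wedge\sum_{k=0}^{d-1}(d_0d_1u)^k\wedge(d_0d_1v)^{d-1-k}\Big],$$
and the right side integrates to zero.

**Lemma 2. Envelopes.** *Let $g-|\zeta|^2$ be bounded and semiconcave, that is, have Hessian bounded above. Let $U$ be the supremum of all admissible functions below $g$. Then $U$ is admissible and $C^{1,1}$, and $U-|\zeta|^2$ is bounded. If $v$ is smooth and admissible and $\{U<v\}$ is bounded, then*
$$\int_{\{U<v\}}\mathrm{MA}(v)\le\int_{\{U<v\}\cap\{U=g\}}\mathrm{MA}(U). \tag{6}$$

*Proof.* Subtract $|\zeta|^2$ from every function, and mark the result with a tilde. The constraint becomes $\mathsf H\tilde u\succeq-4I$. It is translation invariant and holds for constants, so $\tilde U$ is bounded.

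The bounded semiconcave function $\tilde g$ is Lipschitz. Translating competitors shows that $\tilde U$ is Lipschitz too. By (P2) and Dini's argument, $U$ is a locally uniform limit of competitors, so it is admissible.

For a constant $c$ and every shift $h$, the function $\frac12[\tilde U(\cdot+h)+\tilde U(\cdot-h)]-c|h|^2$ is a competitor. Hence $U$ is semiconcave. Since $\Delta U\ge0$, its Hessian is bounded, so $U\in C^{1,1}$.

Suppose $U$ is twice differentiable at a point where $U<g$ and $\mathsf HU\succ0$. Take its second-order Taylor polynomial in the displacement $h$, and add $\epsilon(\delta^2/2-|h|^2)$. For small $\epsilon$ and then small $\delta$, the result is admissible, lies below $g$ on $|h|\le\delta$, lies below $U$ near $|h|=\delta$, and exceeds $U$ at $h=0$. Taking its maximum with $U$ on this ball contradicts the definition of $U$. Thus $\mathrm{MA}(U)=0$ a.e. on $\{U<g\}$.

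Finally, take $\chi$ as in (P2), with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[\epsilon,\infty)$. By (P2) and (P5),
$$\int_{\{v-U>\epsilon\}}\mathrm{MA}(v)\le\int_{\{U<v\}}\mathrm{MA}\big(U+\chi(v-U)\big)=\int_{\{U<v\}}\mathrm{MA}(U).$$
Let $\epsilon\to0$. ∎

### B. An estimate along lines

Let $\|\zeta\|$ be the sum of the singular values of the real matrix $[\operatorname{Re}\zeta,\operatorname{Im}\zeta]$. This is a complex norm, the Lie norm. It satisfies $\|\zeta\|\ge|\zeta|$, and $\|\beta\omega\|=|\beta||\omega|$ for real $\omega$. Real linear contractions do not increase it.

For admissible $v$ with mollifications $v_\tau$, and for compact $\Gamma$, define
$$\mathrm m_v(\Gamma)=\inf_{O\supset\Gamma\text{ open}}\ \liminf_{\tau\to0}\int_O\mathrm{MA}(v_\tau).$$

**Lemma 3. Potentials along lines.** *Let $\theta,\varrho,B>0$, and let $w\ge0$ be continuous on $\mathbb T$. Let $v$ be admissible, with $v\le O(\ln(2+|\zeta|))$ everywhere and $v<0$ on $\{\|\zeta\|\le\varrho\}$. Consider a compact set of triples $(x,\omega,\beta)$, with $\omega\in\mathbb R^d\setminus\{0\}$ and $0<|\beta|<\varrho_\omega:=\varrho/|\omega|$, on which*
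$$-v(x,\beta\omega)<\theta\ln\frac{\varrho_\omega}{|\beta|}+\frac12\int_{-2B}^{2B}w(x+t\omega)\Big(\frac1{\sqrt{t^2+|\beta|^2}}-\frac1{\varrho_\omega}\Big)dt. \tag{7}$$
*Then the set $\Gamma$ of the corresponding points $(x,\beta\omega)$ satisfies*
$$\mathrm m_v(\Gamma)\le c_d\int_{\mathbb T}(\theta+w)^d .$$

*Proof.* Put $\bar w=\theta+w$. Choose a smooth $g_0(\zeta)>\max_xv(x,\zeta)$ that vanishes on $\{\|\zeta\|\le\varrho\}$ and equals $|\zeta|^2$ for large $\zeta$. For large $L$, set
$$\phi(\zeta)=\tfrac12\ln(e^{-2L}+|\zeta|^2)+\ln L,$$
$$g=g_0+\min\Big\{0,\ \min_{p\in\mathbb R^d}\big[\bar w(p)\phi(\zeta)+L^{3/2}|x-p|^2\big]\Big\}.$$
This is a minimum of functions with uniformly bounded Hessians, and $g=g_0$ for $|\zeta|\ge1/L$. So Lemma 2 applies. Let $U$ be the envelope. In this proof, $o(\cdot)$ refers to $L\to\infty$.

*Mass of the envelope.* Consider a point of twice differentiability where $U=g<g_0$, and let $p$ attain the minimum there. Then $|\zeta|<1/L$. Since $\phi\ge-L$, also $|x-p|^2\le L^{-1/2}\max\bar w$. Hence $\bar w(p)\le\bar w(x)+\epsilon_L$, where $\epsilon_L\to0$ uniformly.

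The function in square brackets touches $U$ from above at this point. By (P1),
$$0\preceq\mathsf HU\preceq(\bar w(x)+\epsilon_L)\,\mathsf H\phi+L^{3/2}\,\mathsf H(|\zeta|^2/2).$$
For each fixed $x$, integrate over $|\zeta|<1/L$ using (P4). This gives
$$\int_{\{U=g<g_0\}}\mathrm{MA}(U)\le c_d\int_{\mathbb T}(\bar w+\epsilon_L+L^{-1/2})^d. \tag{8}$$

*Depth of the envelope.* Fix $(x,\omega)$ and put $u(t_0,\beta)=U(x+t_0\omega,\beta\omega)$, which is subharmonic by (P3). Let $\psi(t_0,\beta)$ be the right side of (7) with $t^2$ replaced by $(t-t_0)^2$. It is harmonic in $\mathbb R^3$ for $\beta\ne0$.

On $|\beta|=\varrho_\omega$, both $u$ and $\psi$ are at most zero. On $|\beta|=e^{-L}$, the choice $p=x+t_0\omega$ in the definition of $g$ gives
$$u\le-L\,\bar w(x+t_0\omega)+o(L).$$
On the same cylinder, $\psi\le L\,\bar w(x+t_0\omega)+o(L)$. This follows from the uniform continuity of $w$ and from $\frac12\int_{-\delta}^{\delta}(t^2+e^{-2L})^{-1/2}dt\le L+1$ for $\delta\le1$.

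The function $u+\psi$ is bounded and subharmonic between the two cylinders. The maximum principle gives
$$u+\psi\le o(L)\,\frac{\ln(\varrho_\omega/|\beta|)}{L+\ln\varrho_\omega}.$$
The right side tends to zero uniformly on the compact set of triples. By (7), $U<v$ on $\Gamma$ for all large $L$.

*Comparison.* Fix such an $L$. For all small $\tau$ we have $v_\tau<g_0$, and the set $\{U<v_\tau\}$ is bounded and contains a fixed neighbourhood of $\Gamma$. By (6), $\mathrm m_v(\Gamma)$ is at most the left side of (8). Let $L\to\infty$. ∎

We also need one explicit complex Monge–Ampère measure.

**Lemma 4. The Lie sphere.** *Let $Q$ be real and invertible, let $r>0$, and put $u=\ln\max\{\|Q\zeta\|,r\}$. As $\tau\to0$, the measure $\mathrm{MA}(u_\tau)\,d\zeta$ converges weakly to $c_d$ times the law of $re^{i\varphi}Q^{-1}\mathbf u$. Here $\varphi$ is a uniform phase, and $\mathbf u$ is independent and uniform on the unit sphere of $\mathbb R^d$.*

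*Proof.* By a linear change of variables, assume $Q=I$ and $r=1$. We use the following facts from [21, Chs. 3 and 5].

- The complex Monge–Ampère measure is weakly continuous under locally uniform convergence.
- The Siciak extremal function of the unit ball of a complex norm is $\ln^+\|\cdot\|$.
- A compact set and its polynomial hull have the same extremal function. When this function is continuous, its Monge–Ampère measure is carried by the set, and has mass $c_d$ in our normalization.

Let $\Sigma=\{e^{i\varphi}\mathbf u\}$. By the singular value decomposition, each point of the unit ball has the form
$$z_1\frac{e_1+ie_2}2+z_2\frac{e_1-ie_2}2,\qquad|z_1|,|z_2|\le1,$$
with $e_1,e_2$ real and orthonormal. When $|z_1|=|z_2|=1$, this point lies in $\Sigma$. So the ball is the polynomial hull of $\Sigma$, and the limit measure is carried by $\Sigma$. It is invariant under phases and real orthogonal maps, which act transitively on $\Sigma$. ∎

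### C. Proof of Th. 2

**Step 1: reductions.** Differential entropy is upper semicontinuous under $L^2$ convergence, because relative entropy to a Gaussian is lower semicontinuous. By Fatou's lemma we may therefore assume that $f$ takes finitely many values and, for each message, is constant on the cubes of a fixed grid.

Put $V=X+Z$, $b=1/a$, and
$$\lambda(b)=\frac{|a|}{\nu(a)}=\exp\frac{h(S)-h(S+bV|W)}N .$$
The left side of (3) equals $\int(\lambda-1)^+\,db/|b|$. Suppose (3) fails. Then there are $B>1$ and a continuous $\chi:\mathbb R\to[0,1]$, supported in $\{1/B\le|b|\le B\}$, such that
$$\mathcal J:=\int\chi(b)\,(\lambda(b)-1)^+\frac{db}{|b|}>\ln(1+P). \tag{9}$$
Since $\nu\ge1$, the function $\lambda$ is bounded on the support of $\chi$.

Take $m$ independent copies of $(W,S,Z)$, and write the concatenated variables in bold. Put $n=mN$ and $d=n+1$. From now on, $o(\cdot)$ refers to $m\to\infty$. Set
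$$\mathcal V=(2\pi e)^{n/2}e^{n^{0.6}},\qquad\theta=e^{-n^{-0.3}},\qquad r=e^{-n^{0.2}},\qquad\epsilon=n^{-0.1}.$$

**Step 2: the torus and the weight.** Let $\mathcal B_j\subset\mathbb R^n$ be the centred ball of radius $\sqrt{n+n^{0.6}}+j$. Then $\operatorname{vol}\mathcal B_2=o(\mathcal V)$.

Siegel's theorem [22] states that the sum of an integrable function over the nonzero points of a random lattice of covolume $\mathcal V$ has mean equal to its integral divided by $\mathcal V$. Apply it to $p\mapsto\Pr[\mathbf S-p\in\mathcal B_2]$. We obtain a lattice $\Lambda$ of covolume $\mathcal V$ such that $\mathbf S\in\mathcal B_2+(\Lambda\setminus\{0\})$ has probability $o(1)$.

Let $\mathbb T=(\mathbb R/4B\mathbb Z)\times(\mathbb R^n/\Lambda)$, with points $x=(b,y)$ and $|b|\le2B$. Let $\rho_b$ be the density of $\mathbf S+b\mathbf V$ given $\mathbf W$, and let $\tilde\rho_b\ge\rho_b$ be its $\Lambda$-periodization. The weight
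$$w(b,y)=\theta\,\chi(b)\big((\mathcal V\tilde\rho_b(y))^{1/d}-1\big)^+$$
is continuous. Since $(\theta+w)^d\le\theta^d(1+\mathcal V\tilde\rho_b)$,
$$\int_{\mathbb T}(\theta+w)^d\le8B\,\mathcal Ve^{-n^{0.7}}. \tag{10}$$

**Step 3: typical lines.** For a value $\xi$ of $\mathbf X$, let $\Pi_\xi$ be the orthogonal projection of $\mathbb R^d$ onto $(1,\xi)^\perp$. With probability tending to one, all of the following hold:

- (a) $\big||\mathbf S|^2-n\big|\le n^{0.6}$, and $\mathbf S\notin\mathcal B_2+(\Lambda\setminus\{0\})$.
- (b) $\mathbf S$ is farther than $3n^{-2}$ from every grid hyperplane.
- (c) $|\mathbf V|^2\le n(1+P)+o(n)$, and $|\Pi_{\mathbf X}(0,\mathbf Z)|^2\ge n-o(n)$.
- (d) $\int_{-B}^Bw(b,\mathbf S+b\mathbf V)\,db/|b|\ge\mathcal J-o(1)$.

Items (a)–(c) follow from Step 2, Chebyshev's inequality and a union bound. For (d), the law of large numbers gives $(\mathcal V\rho_b(\mathbf S+b\mathbf V))^{1/d}\to\lambda(b)$ in probability for each $b\neq0$. So the shortfall of $w$ below $\chi\cdot(\lambda-1)^+$ is bounded and tends to zero in probability. Its integral therefore tends to zero in mean.

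Now fix a value of $\mathbf W$ and a compact set $\mathcal G$ of values $(s,z)$ of $(\mathbf S,\mathbf Z)$, of Gaussian measure at least $1/2$, on which (a)–(d) hold. Write $\xi(s)$ for the resulting input, and put
$$C_\xi=\{s\in\mathcal B_1:\xi(s)=\xi\}+\Lambda,$$
discarding empty sets. By (a) and (b), if $(s,z)\in\mathcal G$ and $|y-s|\le2n^{-2}$, then
$$y\in C_{\xi(s)},\qquad\operatorname{dist}(y,C_{\xi'})\ge n^{-2}\quad\text{for }\xi'\ne\xi(s). \tag{11}$$

**Step 4: the comparison function.** Let $Q_\xi=\Pi_\xi+n^{-1}(I-\Pi_\xi)$, a contraction with determinant $1/n$. Define
$$u_\xi=\ln\max\{\|Q_\xi\zeta\|,r\},\qquad u_\infty=\ln\|\zeta\|+\epsilon\ln(2n^3\|\zeta\|),$$
$$v=\max\Big\{u_\infty,\ \max_\xi\big[u_\xi-n^5\operatorname{dist}(y,C_\xi)^2\big]\Big\}+\epsilon\ln(1+n^6|\zeta|^2)-(1+13\epsilon)\ln n .$$

For large $n$ this function is admissible, as we check on two overlapping regions.

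- On $|\zeta|>n^{-3}/2$, the maximum equals $u_\infty$, and (P4) applies.
- On $|\zeta|<n^{-3}$, we have $\mathsf H\,\epsilon\ln(1+n^6|\zeta|^2)\succeq\epsilon n^6I\succeq2n^5I$. This compensates for the distance terms, since $|y|^2-\operatorname{dist}(y,C_\xi)^2$ is convex. Now use (P1) and (P2).

Also $v<0$ on $\{\|\zeta\|\le n\}$, so we may take $\varrho=n$ in Lemma 3.

For $(s,z)\in\mathcal G$, $\xi=\xi(s)$ and $|b_0|\le n^{-3}$, consider the triples
$$x=\big(b_0,\ s+b_0(\xi+z)\big),\qquad\omega=(1,\xi+z),\qquad|\beta|=r/|Q_\xi\omega| .$$
They form a compact set. Let $\Gamma$ be the set of the points $(x,\beta\omega)$.

At such a point $u_\xi=\ln r$ and $\|\zeta\|\le nr$. By (11) and the choice of $r$, every other term in the maximum is strictly smaller. Thus, near the point,
$$v=u_\xi(\zeta)+\epsilon\ln(1+n^6|\zeta|^2)-(1+13\epsilon)\ln n . \tag{12}$$
In particular, $-v\le\ln(n/r)+o(1)$ on $\Gamma$.

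We now verify (7). By (c), and since $(1-\theta)\ln(n/r)\to0$,
$$\theta\ln\frac{\varrho_\omega}{|\beta|}=\theta\ln\frac nr+\theta\ln\frac{|Q_\xi\omega|}{|\omega|}\ge\ln\frac nr-\frac12\ln(1+P)-o(1).$$
Moreover $\varrho_\omega\to\infty$ while $b_0,\beta\to0$. So the kernel in (7) is positive, and at $t=b-b_0$ it equals $(1+o(1))/|b|$ uniformly on the support of $\chi$. By (d), the second term on the right of (7) is at least $\mathcal J/2-o(1)$. In view of (9), condition (7) holds for large $n$. Lemma 3 and (10) give
$$\mathrm m_v(\Gamma)\le8B\,c_d\,\mathcal Ve^{-n^{0.7}}. \tag{13}$$

**Step 5: the mass of $\Gamma$.** By (12), $\mathrm{MA}(v_\tau)\ge\mathrm{MA}((u_\xi)_\tau)$ near the part of $\Gamma$ that belongs to $\xi$. These parts are disjoint and compact. By Lemma 4, each contributes to $\mathrm m_v(\Gamma)$ at least its measure under $c_d\,db\,dy$ times the law of $re^{i\varphi}Q_\xi^{-1}\mathbf u$.

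Write this random point as $\beta\omega$ with $\omega=(1,\xi+z)$. Then $|\beta|=r/|Q_\xi\omega|$, and central projection from the sphere shows that $z$ has density
$$\frac{2\det Q_\xi}{|\mathbb S^{d-1}|}\,|Q_\xi\omega|^{-d}.$$
On $\mathcal G$ we have $|Q_\xi\omega|^2\le1+|z|^2$. Stirling's bound and the inequality $t^{d/2}e^{-t/2}\le(d/e)^{d/2}$ then show that this density is at least
$$n^{-1}\sqrt{2/(ed)}\,\gamma(z)\ge n^{-2}\gamma(z),$$
where $\gamma$ is the standard Gaussian density on $\mathbb R^n$.

For fixed $\xi,b_0,z$, the coordinate $y$ is a translate of $s$. By (a), distinct values of $s$ in $\mathcal G$ are distinct modulo $\Lambda$, and they satisfy $\gamma(s)\le\mathcal V^{-1}e^{1.5n^{0.6}}$. Therefore
$$\mathrm m_v(\Gamma)\ge c_d\cdot2n^{-3}\cdot n^{-2}\int_{\mathcal G}\gamma(z)\,ds\,dz\ge c_d\,n^{-5}\,\mathcal Ve^{-1.5n^{0.6}} .$$
For large $n$ this contradicts (13). ∎

### D. Proof of Th. 5

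Put $T=1+P$ and $\sigma(a)=\sqrt{T+a^2}$.

**Step 1: a layered scheme.** Let
$$\operatorname{diag}(T,1)=K_0\succeq K_1\succeq\dots\succeq K_k\succeq K_{k+1}=\operatorname{diag}(1,0)$$
be symmetric $2\times2$ matrices whose lower right entries $D_j$ decrease strictly. We claim that
$$C\ge\min_{a\in\mathcal A}\ \max_{1\le j\le k}\ \frac12\ln\frac{\sigma(a)^2D_j}{(1,a)K_j(1,a)^T}. \tag{14}$$

We use three facts about subtractively dithered lattice quantizers [23].

- The error $E$ is uniform on a Voronoi cell and independent of the input.
- Given the dither, the quantizer output has entropy $h(\text{input}+E)-h(E)$.
- There are lattices for which $h(E)$ is within $o(N)$ of the entropy of a white Gaussian vector of the same power.

Put $S_0=S$. For $j=1,\dots,k$, quantize $S_{j-1}$ with a fresh dither and an error $E_j$ of power $(1/D_j-1/D_{j-1})^{-1}$. Set
$$\hat S_j=(1-D_j/D_{j-1})(S_{j-1}+E_j),\qquad S_j=S_{j-1}-\hat S_j,$$
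and put $\hat S_{k+1}=S_k$. In the inner product $\mathbb E[A\cdot A']/N$, the layers $\hat S_j$ are orthogonal, have powers $D_{j-1}-D_j$, and sum to $S$.

Choose scalars $c_j$ and independent white Gaussian vectors $G_j$, possibly zero, so that the pair $(c_j\hat S_j+G_j,\hat S_j)$ has Gram matrix $K_{j-1}-K_j$. Send
$$X=\sum_{j=1}^{k+1}(c_j\hat S_j+G_j).$$
This input has power $P$ and is orthogonal to $S$. Let $\Theta$ collect the dithers and the $G_j$. It is independent of $S$ and will serve as a Shannon strategy.

The output is a linear combination of the independent vectors $S,E_j,G_j,Z$. The entropy power inequality gives
$$h(Y_a)\ge\tfrac N2\ln\big(2\pi e\,\sigma(a)^2\big)-o(N).$$
Given $\Theta$, the first $j$ quantizer outputs have total entropy at most $\frac N2\ln(1/D_j)+o(N)$, and they determine the first $j$ layers. The rest of $Y_a$ has power $(1,a)K_j(1,a)^T$. Hence
$$h(Y_a|\Theta)\le\frac N2\ln\frac{2\pi e\,(1,a)K_j(1,a)^T}{D_j}+o(N).$$
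So $I(\Theta;Y_a)/N$ is at least the right side of (14) minus $o(1)$, uniformly in $a$.

Fix a large $N$. For any finite partitions of the ranges of $\Theta$ and $Y_a$, the mutual information of the partitioned variables is continuous in $a$. By compactness of $\mathcal A$, one pair of partitions preserves the bound up to an arbitrarily small loss. For any family of channels on fixed finite alphabets, constant-composition codes achieve the infimum of the mutual informations [24, Ch. 10].

To use such a code, the encoder draws $\Theta$ from its conditional law given each code letter. It takes the required randomness from the digits of one additional state symbol, so it remains a function of the message and the state. A vanishing fraction of idle symbols absorbs any excess power. This proves (14).

**Step 2: choice of the layers.** Let $q$ satisfy (5), and put $\eta=1-q^{-2}$. Define
$$D(a)=\frac{q^2}{T+\eta a^2}\exp\Big((q^2-1)\int_a^{a_+}\frac{dt}{q\sigma(t)+t}\Big),$$
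$$K(a)=D(a)\big[q^{-2}K_0+\eta\,(a,-1)^T(a,-1)\big].$$
The lower right entry of $K(a)$ is $D(a)$. With $\kappa=a-\sigma(a)/q$, differentiation gives
$$\frac{D'}D=-\frac{q^2-1}{q\sigma-a}<0,\qquad K'=D'\,(\kappa,-1)^T(\kappa,-1)\preceq0 .$$

At the right endpoint, $K(a_+)-\operatorname{diag}(1,0)$ has zero determinant and a positive diagonal entry, so it is positive semidefinite. At the left endpoint, the inequality $(a,-1)^T(a,-1)\preceq(1+a^2/T)K_0$ and (5) give
$$K(a_-)\preceq D(a_-)(1+\eta a_-^2/T)\,K_0\prec K_0 .$$
Finally, $(1,a)K(a)(1,a)^T=D(a)\sigma(a)^2/q^2$. Take $K_1,\dots,K_k$ to be the values of $K$ on finer and finer grids of $\mathcal A$. Then (14) gives $C\ge\ln q$.

**Step 3: the explicit rate.** Since $q>1$ and $\sigma\ge a$, we have $\frac{q+1}{q\sigma+a}\le\frac2{\sigma+a}$. Also
$$\int_0^\infty\Big(\frac2{\sigma(a)+a}-\frac1{a+\sqrt T}\Big)da=\ln2+\frac12,$$
and the integrand is nonnegative. Using $\ln q\le q-1$, the left side of (5) is at most
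$$(q-1)\big(\ell+\tfrac52+\ln2\big)<(q-1)(\ell+3.2).$$
Hence (5) holds for $q=1+\ln(1+P)/(\ell+3.2)$. ∎
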